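# Comparing Two Optimal Bandit Algorithms under Data Sharing: Who Pays for Exploration?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two bandit algorithms in an A/B experiment learn from a common pool of data, the measured difference between them is biased. Existing theory determines its sign for pairs whose regrets grow at different rates. We study pairs that both attain the Lai–Robbins bound. For two Thompson samplers with different priors, the true regret difference stays bounded, but the experiment magnifies it to order $\log T$. On almost every Bernoulli instance, the expected estimate divided by $\log T$ converges to the slope of the ramp-up curve, which is an explicit concave function of the treatment probability. The sign is preserved with two arms and can be violated with three. The true effect can nevertheless be estimated consistently from a single run. We also show that Thompson sampling incurs regret of order only $\sqrt{\log T}$ when it shares data with KL-UCB at exploration level $\log t$. We find the exact constant, and the $\log\log t$ correction to this level beyond which the whole leading-order cost changes sides.

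## 1 Introduction

Online platforms compare recommendation algorithms by splitting users between them at random. The two algorithms are usually trained on the same logs, so each benefits from the other's exploration. The measured difference is then a biased estimate of the global treatment effect (GTE), the effect of replacing one algorithm by the other for all users. This is known as symbiosis bias [3].

Li, Wang and Wang [15] ask when the biased estimate still has the right sign. In a multi-armed bandit model, they prove that the sign is reversed when a greedy algorithm free rides on an exploring one. They also prove that it is preserved between UCB or $\epsilon$-greedy algorithms with different exploration exponents. In each of these comparisons, one algorithm is worse than the other by an unbounded factor.

A mature platform is more likely to compare two good algorithms. It may change the prior of its Thompson sampler, or test the sampler against KL-UCB. Such algorithms have the same regret to leading order, including the constant, so regret rates cannot predict the outcome. Run together, they need only one algorithm's worth of exploration, and the outcome depends on which of them does it. We therefore ask:

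> *When two asymptotically optimal algorithms share data, how is the cost of exploration divided, and what does the division reveal about the GTE?*

### 1.1 Overview of results

For two Thompson samplers, the answer depends on one number $\rho_k$ per suboptimal arm, a cross-ratio of prior densities. Let $p$ be the treatment probability, let $w_k\log T$ be the Lai–Robbins cost of arm $k$, and define

$$\Phi(p)=\sum_{k\ge2} w_k\log(1-p+p\rho_k).\tag{1}$$

We prove that, on almost every instance,

$$\text{expected A/B estimate}=\big(\Phi'(p)+o(1)\big)\log T,\qquad \mathrm{GTE}=\int_0^1\Phi'(s)\,ds+o(1).$$

Moreover, $\Phi(p)$ is the limiting change in total regret when the treatment's traffic is raised from $0$ to $p$ (Theorems 1 and 2). The experiment thus reports the slope of this ramp-up curve at one point, multiplied by $\log T$. This tells us when the sign is preserved (Theorem 3). It also gives a consistent estimator of the GTE that uses one run and does not know the priors (Theorem 4).

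Between Thompson sampling and KL-UCB, the division is one-sided (Theorem 5). Suppose KL-UCB uses the exploration level $\log t+c\log\log t$. The sampler pays the whole Lai–Robbins cost if $c<-1/2$, order $(\log T)^{1/2-c}$ if $|c|<1/2$, and a bounded amount if $c>1/2$.

### 1.2 Related work

**Experiments with shared data.** The closest work is [15]. It studies Thompson samplers with different priors only by simulation, with two arms and a horizon of 100. It observes sign preservation and suggests that sharing narrows the gap between the samplers. For long horizons, we prove the first observation, show that it fails with three arms, and find that sharing widens the gap.

Other work addresses the bias by changing the training loss [18] or the design [3, 17, 19]. The replay design of Meng, Chen and Gao [17] is unbiased for general algorithms, but keeps their histories separate. We leave the shared-data experiment unchanged. Hu, Li and Wager [10] decompose the derivative of the mean outcome in $p$ into a direct and an indirect effect. In their terms, the direct effect here is $\log T$ times the slope of the limiting curve.

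**Free riding.** Free riding on exploration goes back to Bolton and Harris [2]. Jung, Kannan and Lutz [11] construct free riders with bounded regret, and [15] proves bounded regret for the greedy algorithm. To our knowledge, the division of regret between two optimal algorithms has not been determined before.

**Algorithms running alone.** Asymptotic optimality is known for Thompson sampling [1, 12] and KL-UCB [6]. Our Lemma 2 adapts the argument of Agrawal and Goyal [1]. Sensitivity to the prior is studied in [9, 16]. Limit laws for the pull counts of a single sampler appear in [4, 8, 20]. From Fan and Glynn [4] we take the idea of analyzing the waiting times between pulls. Our proofs also use two ideas from renewal theory: freezing a slowly changing term [14], and reducing a perpetuity to a random walk [7].

## 2 Problem formulation

### 2.1 Bernoulli bandits under data sharing

There are $K\ge2$ Bernoulli arms with means in $(0,1)$, and arm 1 is the unique best arm. Write $\mathrm{kl}$ for the Bernoulli Kullback–Leibler divergence. For $k\ge2$, let

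$$\Delta_k=\mu_1-\mu_k,\qquad d_k=\mathrm{kl}(\mu_k,\mu_1),\qquad w_k=\Delta_k/d_k.$$

We use the Bernoulli assignment of [15, Algorithm 2]. At each timestep $t$, an independent coin $W_t\sim\mathrm{Bernoulli}(p)$ calls the control $\mathcal A_1$ (if $W_t=0$) or the treatment $\mathcal A_2$ (if $W_t=1$). The called algorithm pulls an arm, and both algorithms observe the reward $Y_t$.

Let $N_k^{(i)}(T)$ count the pulls of arm $k$ by $\mathcal A_i$ in the first $T$ timesteps, and let $N_k=N_k^{(1)}+N_k^{(2)}$. The regret of $\mathcal A_i$ is $R_i(T)=\sum_{k\ge2}\Delta_kN_k^{(i)}(T)$. The *ramp-up curve* and the GTE are

$$\mathcal R_T(p)=\mathbb E_p[R_1(T)+R_2(T)],\qquad \mathrm{GTE}_T=\mathcal R_T(1)-\mathcal R_T(0).$$

A positive GTE means that the treatment is worse. For $0<p<1$, the usual inverse probability weighted estimator has expectation

$$D_T(p)=\mathbb E_p\sum_{t\le T}Y_t\Big(\frac{1-W_t}{1-p}-\frac{W_t}{p}\Big)=\frac{\mathbb E_pR_2(T)}{p}-\frac{\mathbb E_pR_1(T)}{1-p}.$$

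Limits are taken as $T\to\infty$ with the instance, the algorithms and $p$ fixed.

### 2.2 The algorithms

1. **Thompson sampling**, $\mathrm{TS}(g)$, has independent priors $g=(g_1,\dots,g_K)$. Each $g_k$ is a continuous, strictly positive probability density on $(0,1)$, such as a Beta density. The algorithm draws a score from each arm's posterior and pulls the arm with the highest score.
2. **KL-UCB**, $\text{KL-UCB}_c$, has a positive exploration level $f(t)=\log t+c\log\log t+o(1)$, where $c\in\mathbb R$. An arm with $n$ samples of mean $x$ has score $\max\{y\in[x,1]:n\,\mathrm{kl}(x,y)\le f(t)\}$, and an unsampled arm has score $\infty$. The algorithm pulls an arm with the highest score.

Run alone, each has expected regret $(1+o(1))\sum_kw_k\log T$. The lower bound is due to Lai and Robbins [13], and Lemma 2 gives the upper bound in this generality.

### 2.3 The log-likelihood ratio walk

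Let $X_{k,1},X_{k,2},\dots$ be the successive rewards of arm $k\ge2$, and put

$$S_{k,n}=\sum_{i\le n}\Big[X_{k,i}\log\frac{\mu_k}{\mu_1}+(1-X_{k,i})\log\frac{1-\mu_k}{1-\mu_1}\Big].$$

This random walk has drift $d_k$. If its two possible steps lie in $h\mathbb Z$ for some $h>0$, let $h_k$ be the largest such $h$. Otherwise let $h_k=0$. We call the instance *generic* if $h_k=0$ for all $k\ge2$. Lebesgue-almost every instance is generic.

## 3 Comparing two Thompson samplers

In this section, $\mathcal A_1=\mathrm{TS}(g)$ and $\mathcal A_2=\mathrm{TS}(g')$. Define

$$r_k(g)=\frac{g_k(\mu_1)}{g_k(\mu_k)},\qquad \rho_k=\frac{r_k(g')}{r_k(g)},$$

and let $\Phi$ be as in (1). All proofs are in Appendix A.

### 3.1 What the experiment measures

**Theorem 1.** *For $0<p<1$ and $k\ge2$, almost surely and in $L^1$,*

$$\frac{N_k^{(1)}(T)}{\log T}\to\frac1{d_k}\cdot\frac{1-p}{1-p+p\rho_k},\qquad \frac{N_k^{(2)}(T)}{\log T}\to\frac1{d_k}\cdot\frac{p\rho_k}{1-p+p\rho_k}.$$

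*Consequently,*

$$\frac{D_T(p)}{\log T}\to\sum_{k\ge2}w_k\frac{\rho_k-1}{1-p+p\rho_k}=\Phi'(p).$$

One might expect shared data to wash out the priors. However, a sampler explores arm $k$ only when its draw lands in the far tail of the posterior, near $\mu_1$. The ratio of the two samplers' tail probabilities tends to $\rho_k$, so the priors affect the division of exploration forever.

### 3.2 The ramp-up curve and the true effect

**Theorem 2.** *On a generic instance, $\mathcal R_T(p)-\mathcal R_T(0)\to\Phi(p)$ for every $p\in[0,1]$. In particular,*

$$\mathrm{GTE}_T\to\sum_{k\ge2}w_k\log\rho_k.$$

*On an arbitrary instance, let $\ell_k=\log(1-p+p\rho_k)$. The sequence $d_k(\mathbb E_pN_k(T)-\mathbb E_0N_k(T))$ converges to $\ell_k$ if $h_k=0$ or $\ell_k\in h_k\mathbb Z$. Otherwise it is bounded, and its limit points are nonzero, have the sign of $\ell_k$, and lie within $h_k$ of $\ell_k$.*

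Multiplying the probability of exploring an arm by $\rho$ has the same effect as multiplying the horizon by $\rho$. Since regret is logarithmic, this costs only an additive constant. A sampler running alone recovers almost every extra pull by exploring less later. Under data sharing, part of that saving goes to its competitor. The prior on the best arm affects neither limit.

For example, [15] simulates $\mu=(0.8,0.2)$ with prior $\mathrm{Beta}(5\gamma,5(1-\gamma))$ on arm 2. Raising $\gamma$ by $0.1$ within $(0,1)$ gives $\rho_2=4$, and here $h_2=\log4$. Hence $\mathrm{GTE}_T\to1$, whereas $D_T(1/2)/\log T\to1.2/\log 4\approx0.87$.

### 3.3 Sign preservation and sign violation

At an even split, $\Phi'(1/2)=2\sum_kw_k\tanh(\tfrac12\log\rho_k)$. The experiment therefore caps each arm's contribution, while the GTE does not.

**Theorem 3.** *Fix any instance and any $0<p<1$.*

*(a) Suppose the numbers $\rho_k-1$ are all nonnegative or all nonpositive, and are not all zero. Then $D_T(p)$ and $\mathrm{GTE}_T$ have the same sign for all large $T$. This covers every two-armed problem with $\rho_2\ne1$.*

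*(b) Suppose $(1-p)w_i<pw_j$ for two distinct suboptimal arms $i,j$, and let the control have uniform priors. For every $M>0$ there are Beta priors for the treatment such that*

$$\lim_T D_T(p)/\log T<0\qquad\text{and}\qquad\liminf_T\mathrm{GTE}_T\ge M.$$

At $p=1/2$, the condition in (b) holds whenever two suboptimal arms have different means.

Violations also occur between standard priors. On the generic instance $\mu=(0.9,0.5,0.5,0.001)$, test the Jeffreys prior $\mathrm{Beta}(\frac12,\frac12)$ against a uniform control. Then $w\approx(0.783,0.783,0.392)$ and $\rho\approx(1.667,1.667,0.105)$, so $\Phi(1)\approx-0.08$ and $\Phi'(1/2)\approx0.15$. The Jeffreys prior is better, yet it loses the experiment by a margin that grows without bound.

Unless every $\rho_k$ equals 1, the function $\Phi$ is strictly concave. Giving a sampler more traffic therefore always improves its limiting measured performance. Concavity also gives $\Phi'(1)\le\Phi(1)\le\Phi'(0)$. So, on a generic instance, a sampler that wins at order $\log T$ with arbitrarily small traffic is the better one.

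### 3.4 Recovering the GTE from one run

Theorem 1 shows that the pull counts identify each $\rho_k$. Let $\hat k$ be the most pulled arm, let $\hat\mu_k$ be the pooled empirical means, and define

$$\widetilde{\mathrm{GTE}}_T=\sum_{k\ne\hat k}\frac{\hat\mu_{\hat k}-\hat\mu_k}{\mathrm{kl}(\hat\mu_k,\hat\mu_{\hat k})}\,\log\frac{(1-p)N_k^{(2)}(T)}{p\,N_k^{(1)}(T)}.$$

**Theorem 4.** *On a generic instance and for any $0<p<1$, almost surely $\widetilde{\mathrm{GTE}}_T$ is defined for all large $T$ and $\widetilde{\mathrm{GTE}}_T-\mathrm{GTE}_T\to0$.*

The error vanishes in units of cumulative regret, without division by $T$ or $\log T$. The estimator needs no knowledge of the priors, no ramp-up and no separation of the data.

## 4 Comparing Thompson sampling with KL-UCB

Now let $\mathcal A_1=\text{KL-UCB}_c$ and $\mathcal A_2=\mathrm{TS}(g)$, so that $\mathrm{GTE}_T=o(\log T)$. Define the positive constants

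$$\kappa_k=\frac{\mu_1(1-\mu_1)}{\Delta_k\sqrt{2\pi\mu_k(1-\mu_k)}},\qquad \eta_k=\mathbb E\Big(1-e^{-\inf_{n\ge1}S_{k,n}}\Big)^+,\qquad \Gamma=p\sum_{k\ge2}\frac{\Delta_kr_k(g)\kappa_k\eta_k}{\sqrt{d_k}}.$$

**Theorem 5.** *For every instance and every $0<p<1$, the total regret satisfies $\mathcal R_T(p)\sim\sum_kw_k\log T$. If $c>1/2$, the sampler's expected regret $\mathbb E_pR_2(T)$ is bounded. For smaller $c$,*

$$\mathbb E_pR_2(T)\sim\begin{cases}\Gamma\log\log T,&c=1/2,\\[1mm] \dfrac{\Gamma}{1/2-c}\,(\log T)^{1/2-c},&-1/2<c<1/2,\\[3mm] \sum_kw_k\log T,&c<-1/2.\end{cases}$$

For example, take $\mu=(0.8,0.2)$, uniform priors, $p=1/2$ and $f(t)=\log t$. Then $\eta_2=0.45$. The leading terms of the two regrets are about $0.079\sqrt{\log T}$ for the sampler and $0.72\log T$ for KL-UCB.

The exponent comes from the polynomial factor in the posterior tail. KL-UCB samples an arm until its likelihood ratio against $\mu_1$ is about $e^{f(t)}$. With $n\asymp\log t$ samples, the sampler then explores that arm with probability of order $n^{-1/2}e^{-f(t)}$, which is of order $t^{-1}(\log t)^{-1/2-c}$.

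## 5 Discussion

For the optimal algorithms studied here, data sharing leaves the leading term of the total regret unchanged. Its division between the two groups is decided by details that do not affect either algorithm's leading term when it runs alone. A large measured difference is therefore no evidence of a large GTE, even when its sign is correct.

**Limitations.** We assume Bernoulli rewards, independent priors and a unique best arm. The limits are not uniform in the instance or the priors. Each suboptimal arm receives only order $\log T$ samples, so convergence can be slow. The numbers above are evaluations of the limiting formulas, not simulations. As in [15], the sign results concern the expected estimate, and the reward noise in a single run is much larger. The estimator in Theorem 4 avoids this noise, but is specific to Thompson sampling.

**Open problems.** Theorem 5 omits $c=-1/2$, where we expect both algorithms to pay a positive fraction of the cost. It is also open whether the identity between the expected estimate and the slope of the ramp-up curve holds in contextual bandits.

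## A Proofs

### A.1 Preliminaries

Rewards are drawn in advance on one tape per arm, and $\bar X_{k,n}$ is the mean of the first $n$ cells of tape $k$. Write $\hat\mu_k(t)$ for the empirical mean available at timestep $t$. The positive constants $C$ and $\beta$ may change from line to line and may depend on the instance, the algorithms and $p$. The notation $1\pm\delta$ stands for a number in $[1-\delta,1+\delta]$.

#### A.1.1 Posterior tails

**Lemma 1.** *Let $\Pi_{n,x}$ be the posterior under $g_k$ after $n\ge1$ samples with mean $x$.*

*(a) Uniformly over $x$ in a compact subset of $(0,1)$ and Borel sets $A$,*
$$\Pi_{n,x}(A)\le C\sqrt n\,e^{-n\inf_{\theta\in A}\mathrm{kl}(x,\theta)}.$$

*(b) Let $k\ge2$. If $n\to\infty$, $x\to\mu_k$ and $n(y-\mu_1)\to0$, then*
$$\Pi_{n,x}((y,1))\sim r_k(g)\,\kappa_k\,n^{-1/2}e^{-n\,\mathrm{kl}(x,\mu_1)}.$$

*Proof.* The posterior density is proportional to $e^{-n\mathrm{kl}(x,\theta)}g_k(\theta)$. By Laplace's method, its normalizer is $(1+o(1))g_k(x)\sqrt{2\pi x(1-x)/n}$, uniformly on compact sets. Here Pinsker's inequality and the integrability of $g_k$ make the region away from $x$ negligible. This gives (a).

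For (b), the function $\theta\mapsto\mathrm{kl}(x,\theta)$ is convex, and its slope at $\mu_1$ tends to $\Delta_k/(\mu_1(1-\mu_1))$. Fix a small $\epsilon>0$ and substitute $\theta=\mu_1+s/n$. Dominated convergence gives

$$\int_y^{\mu_1+\epsilon}e^{-n\mathrm{kl}(x,\theta)}g_k(\theta)\,d\theta\sim\frac{g_k(\mu_1)\mu_1(1-\mu_1)}{n\Delta_k}\,e^{-n\mathrm{kl}(x,\mu_1)}.$$

The integral over $(\mu_1+\epsilon,1)$ is exponentially smaller. Dividing by the normalizer proves (b). ∎

#### A.1.2 A pathwise bound on suboptimal pulls

**Lemma 2.** *Take any two algorithms from Section 2.2 and any $p\in[0,1]$. For each $\epsilon>0$ there is an integrable random variable $B_\epsilon\ge0$ such that*

$$N_k(t)\le(1+\epsilon)\frac{\log t}{d_k}+B_\epsilon\qquad\text{for all }t\ge1,\ k\ge2.$$

*Proof.* Fix $k$, and choose $\mu_k<x<y<\mu_1$ with $(1+\epsilon)\mathrm{kl}(x,y)>d_k$. Call a pull of arm $k$ at time $t$ *excess* if $n=N_k(t-1)>(1+\epsilon)\log t/d_k$. At most $(1+\epsilon)\log t/d_k+1$ pulls up to time $t$ are not excess. It suffices to show that the total number of excess pulls has finite mean. We distinguish three types.

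*Type 1: $\bar X_{k,n}\notin[\mu_k/2,x]$.* Each value of $n$ accounts for at most one pull. By Hoeffding's inequality, the probabilities are summable in $n$.

*Type 2: $\bar X_{k,n}\in[\mu_k/2,x]$ and the score of arm $k$ exceeds $y$.* For a sampler, Lemma 1(a) bounds the conditional probability by $C\sqrt n\,e^{-n\mathrm{kl}(x,y)}\le Ct^{-1-\beta}$. For KL-UCB, the event requires $n\,\mathrm{kl}(x,y)\le f(t)$, which is impossible for large $t$.

*Type 3: all scores are at most $y$.* Consider a sampler first. Let $O_s$ be its posterior odds of $\{\theta_1\le y\}$ against $\{\theta_1>y\}$ after $s$ samples of arm 1. Its draws are independent, so the conditional probability that all are at most $y$ is at most $O_{N_1(t-1)}$ times the probability that it pulls arm 1. Each $s$ accounts for at most one pull of arm 1. The expected number of such timesteps is therefore at most $\sum_{s\ge0}\mathbb EO_s$.

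Fix a nondegenerate closed interval $J\subset(y,\mu_1)$. Restrict the denominator of $O_s$ to $J$ and apply Jensen's inequality to its reciprocal. This gives

$$\mathbb EO_s\le C\int_0^y\!\!\int_J\Big(\mu_1\frac{\theta}{\theta'}+(1-\mu_1)\frac{1-\theta}{1-\theta'}\Big)^sg_1(\theta)g_1(\theta')\,d\theta'\,d\theta.$$

The base of the power equals $1-\frac{(\theta'-\theta)(\mu_1-\theta')}{\theta'(1-\theta')}\le1-\beta$, so the sum is finite.

For KL-UCB, let $s=N_1(t-1)$. If arm 1 has score at most $y$, then $\bar X_{1,s}\le y$ and $s\,\mathrm{kl}(\bar X_{1,s},y)\ge f(t)$. Hence

$$s\ge f(t)/\mathrm{kl}(0,y)\qquad\text{and}\qquad s\,\mathrm{kl}(\bar X_{1,s},\mu_1)\ge f(t)+s\,\mathrm{kl}(y,\mu_1).$$

Summing the Chernoff bound over these $s$ gives probability at most $Ce^{-(1+\beta)f(t)}$, which is summable in $t$. ∎

#### A.1.3 Stages and clocks

From now on we consider either two samplers with $p\in[0,1]$, or the pair in Section 4 with $p\in(0,1)$. Fix $k\ge2$ and drop it from $d_k,h_k,\kappa_k,\eta_k,N_k,\bar X_{k,n}$ and $S_{k,n}$. Put $r=(1-p)r_k(g)+pr_k(g')$ for two samplers, and $r=pr_k(g)$ for the pair in Section 4.

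Let $\sigma_n$ be the time of the $n$th pull of arm $k$, with $\sigma_0=0$. *Stage $n$* consists of the timesteps $\sigma_n<t\le\sigma_{n+1}$. Define

$$Z_n=n\,\mathrm{kl}(\bar X_n,\mu_1),\qquad a_n=\kappa n^{-1/2}e^{-Z_n},\qquad \tau_n=(dn)^{-c}e^{Z_n}.$$

The quantity $\tau_n$ is used only when KL-UCB is present.

Let $q_t$ be the probability, given the history, that at time $t$ a sampler is called and pulls arm $k$. We construct the process from independent standard exponential variables $\xi_0,\xi_1,\dots$, independent of the tapes. In stage $n$, a clock starts at zero and advances by $-\log(1-q_t)$ at each timestep. A sampler pulls arm $k$ when the clock first reaches $\xi_n$, unless KL-UCB has already ended the stage. All remaining choices are drawn from their conditional laws using fresh randomness. By memorylessness, this process has the correct law. Also, $\xi_n$ is independent of the tapes and of everything up to time $\sigma_n$.

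**Lemma 3.** *There are deterministic numbers $\delta_n\downarrow0$ and a random integer $n_*$ with $\mathbb En_*<\infty$ such that the following hold for all $n\ge n_*$.*

*(a) $|Z_n-dn|\le Cn^{0.55}$ and $|\log\sigma_n-dn|\le Cn^{0.55}$.*

*(b) For $|j-n|\le n^{2/3}$, both $a_n/a_j$ and $\tau_j/\tau_n$ equal $(1\pm\delta_n)e^{S_j-S_n}$.*

*(c) At each timestep of stage $n$, a called sampler with prior $g$ pulls arm $k$ with probability $(1\pm\delta_n)r_k(g)a_n$. The clock advances by $(1\pm\delta_n)ra_n$.*

*(d) If KL-UCB is present, it does not pull arm $k$ in stage $n$ before time $(1-\delta_n)\tau_n$. Moreover,*
$$\sigma_{n+1}\le\max\{\sigma_n,(1+\delta_n)\tau_n\}+e^{3dn/4}.$$

*Proof.* **Step 1: settled timesteps.** For a small constant $\epsilon_0>0$, call $t$ *settled* if the following hold.

- (S1) At most $\sqrt t$ suboptimal pulls precede $t$, and $|\hat\mu_1(t)-\mu_1|\le t^{-1/4}$.
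- (S2) Every arm $j\ge2$ has $N_j(t-1)\ge\epsilon_0\log t$ and $|\hat\mu_j(t)-\mu_j|\le\min\{\mu_j,\Delta_j\}/2$.
- (S3) If KL-UCB is present, it is called more than $\sqrt t$ times in $[t-t^{2/3},t)$.

We claim that

$$\mathbb P(\text{some }t\ge t_0\text{ is not settled})\le Ct_0^{-\beta}.\tag{2}$$

We may assume that $t_0$ is large. By Lemma 2 and Markov's inequality, the first part of (S1) holds for all $t\ge t_0/2$, except with probability $Ct_0^{-1/2}$. Arm 1 then has at least $t/2$ samples. Hoeffding's inequality and a union bound handle the rest of (S1) on this range, and also (S3).

For (S2), put $z=(1+\mu_1)/2$. After any $s$ samples, the posterior of arm $j$ gives $(z,1)$ mass at least $e^{-C(s+1)}$. Indeed, the likelihood is at most 1 everywhere and at least $e^{-Cs}$ on a fixed subinterval of $(z,1)$. Under (S1), the draw for arm 1 is below $z$ with probability at least $1/2$.

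Suppose (S1) holds on $[t/2,t]$ but $N_j(t-1)<\epsilon_0\log t$. If $\epsilon_0$ is small enough, each timestep in $[t/2,t)$ has conditional probability at least $t^{-1/4}$ of a suboptimal pull. Yet at most $\sqrt t$ such pulls occur. The martingale Chernoff bound gives this event probability at most $\exp(\sqrt t-\beta t^{3/4})$. Finally, Hoeffding's inequality, summed over sample sizes $s\ge\epsilon_0\log t_0$, handles the second part of (S2). This proves (2).

**Step 2: definition of $n_*$.** Put $M_i=i(\bar X_i-\mu_k)$. Let $n_*$ be the least $n$ above a large constant such that $B_{1/2}\le n/2$, every $t\ge e^{dn/3}$ is settled, and every $i\ge n$ satisfies

$$|M_i|\le i^{0.55},\qquad \max_{|j-i|\le i^{2/3}}|M_j-M_i|\le i^{0.4},\qquad i^{-3}\le\xi_i\le i.$$

These conditions persist as $n$ increases. Their failure probabilities are summable in $n$, by Lemma 2, (2), Hoeffding's inequality and the law of $\xi_i$. Thus $\mathbb En_*<\infty$. For $n\ge n_*$, Lemma 2 and (S2) give

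$$e^{dn/3}\le\sigma_n\le e^{C_0n}$$

for a constant $C_0\ge d$. In particular, every timestep of stage $n$ is settled. Below, each $o(1)$ is bounded by a deterministic null sequence.

**Step 3: part (b).** The bound on $Z_n$ in (a) follows from $|M_n|\le n^{0.55}$. Also,

$$Z_j-S_j=j\,\mathrm{kl}(\bar X_j,\mu_k)=\frac{M_j^2}{2\mu_k(1-\mu_k)j}+O\Big(\frac{|M_j|^3}{j^2}\Big).$$

This expression varies by $O(n^{-0.05})$ over $|j-n|\le n^{2/3}$, which proves (b).

**Step 4: part (c).** Let $t$ lie in stage $n$, so that $nt^{-1/4}=o(1)$. By Lemma 1(a), the draw for arm 1 is within $2t^{-1/4}$ of $\mu_1$, except with probability $C\sqrt t\,e^{-\sqrt t}=o(a_n)$. By (S2), the draws for arms other than $1$ and $k$ are below $\mu_1$ with probability $1-o(1)$. Since the draws are independent, the probability of pulling arm $k$ lies between

$$(1-o(1))\,\Pi_{n,\bar X_n}\big((\mu_1+2t^{-1/4},1)\big)\quad\text{and}\quad\Pi_{n,\bar X_n}\big((\mu_1-2t^{-1/4},1)\big)+o(a_n).$$

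Lemma 1(b) proves the first claim of (c). The second follows because $a_n=o(1)$.

**Step 5: the KL-UCB threshold.** By (S1) and Pinsker's inequality, the score $U$ of arm 1 is $\mu_1+O(t^{-1/4})$. Hence $n\,\mathrm{kl}(\bar X_n,U)=Z_n+o(1)$. So KL-UCB chooses arm $k$ only if $f(t)\ge Z_n-o(1)$, and it chooses arm 1 only if $f(t)\le Z_n+o(1)$. Since $\log\tau_n\sim dn$, we have, uniformly in $t\ge e^{dn/3}$,

$$f(t)-Z_n=(1+o(1))\log(t/\tau_n)+o(1).$$

This proves the first claim of (d). It also shows that, within stage $n$, KL-UCB chooses a suboptimal arm whenever it is called after time $(1+\delta_n)\tau_n$.

**Step 6: the remaining claims.** By (c), stage $n$ lasts at most $2\xi_n/(ra_n)+1\le\exp(dn+Cn^{0.55})$ timesteps. If a sampler ends it, then $\sigma_{n+1}\ge\xi_n/(2ra_n)$. If KL-UCB ends it, then $\sigma_{n+1}\ge\tau_n/2$. In both cases $\sigma_{n+1}\ge\exp(dn-Cn^{0.55})$. Summing the stage lengths and using $\sigma_{n_*}\le e^{C_0n_*}$ proves (a) for $n>C_0n_*/d$. We enlarge $n_*$ accordingly, which preserves integrability.

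Finally, suppose KL-UCB is present and let $t=\sigma_{n+1}$. If $t-t^{2/3}>\max\{\sigma_n,(1+\delta_n)\tau_n\}$, then by Step 5 every call to KL-UCB in $[t-t^{2/3},t)$ is a suboptimal pull. This contradicts (S1) and (S3). Since $t^{2/3}\le e^{3dn/4}$ by (a), part (d) follows. ∎

We record two consequences. First, Lemma 3(a) and the uniform integrability supplied by Lemma 2 give

$$N(T)/\log T\to1/d\quad\text{almost surely and in }L^1.\tag{3}$$

Second, put

$$u=\log T,\qquad m=\lfloor u/d-u^{0.6}\rfloor,\qquad L=\lfloor m^{2/3}\rfloor,\qquad A_T=\{n_*\le m\}.$$

By Lemma 3(a), uniformly on $A_T$,

$$\sigma_m/T\to0\qquad\text{and}\qquad\sigma_{m+L}/T\to\infty.\tag{4}$$

Since $n_*$ is integrable, $u\,\mathbb P(A_T^c)\to0$. Together with Lemma 2, this yields

$$\mathbb E\big[(u+N(T))\mathbf 1_{A_T^c}\big]\to0.\tag{5}$$

#### A.1.4 A renewal lemma

Let $G(x)=\sum_{n\ge0}\mathbb P(S_n\le x)$. We use Blackwell's theorem for random walks with positive drift [5, Section XI.9]. For fixed $b$, the increment $G(x+b)-G(x)$ is bounded in $x$. As $x\to\infty$, it equals $b/d+o(1)$ if $h=0$, and $\frac hd\big(\lfloor\frac{x+b}h\rfloor-\lfloor\frac xh\rfloor\big)+o(1)$ if $h>0$.

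**Lemma 4.** *Let $V_n=\sum_{j=0}^n\xi_je^{S_j}$ and $H(v)=\sum_{n\ge0}\mathbb P(V_n\le e^v)$. There is a uniformly continuous, strictly increasing function $\psi$ with the following properties. For each $b$, the increment $H(v+b)-H(v)$ is bounded in $v$, and*

$$H(v+b)-H(v)=\frac{\psi(v+b)-\psi(v)}d+o(1)\qquad(v\to\infty).$$

*If $h=0$, then $\psi(v)=v$. If $h>0$, then $\psi(v+h)=\psi(v)+h$.*

*Proof.* Let $\mathbb Q$ be the law under which tape $k$ has mean $\mu_1$. On the first $n$ cells, $d\mathbb P/d\mathbb Q=e^{S_n}$. Under $\mathbb Q$ the walk has negative drift, so $V_\infty<\infty$ almost surely. For a standard exponential $\xi$ and constants $s,z>0$ and $y\ge0$,

$$\mathbb E[(y+s\xi)\wedge z-y\wedge z]=s\,\mathbb P(y+s\xi\le z).\tag{6}$$

Take $z=e^v$ and set $V_{-1}=0$. Applying (6) to $\xi_n$ gives

$$\mathbb E_{\mathbb Q}[V_n\wedge z-V_{n-1}\wedge z]=\mathbb E_{\mathbb Q}[e^{S_n};V_n\le z]=\mathbb P(V_n\le z).$$

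Summing over $n$ yields $H(v)=\mathbb E_{\mathbb Q}[V_\infty\wedge z]$.

Next we telescope from the other end. Let $V^{(n)}=\sum_{j\ge n}\xi_je^{S_j}$. Let $V$ be independent of everything else and have the $\mathbb Q$-law of $V_\infty$. Under $\mathbb Q$, the variable $e^{-S_n}V^{(n)}$ has this law and is independent of the first $n$ cells. So (6) gives

$$\mathbb E_{\mathbb Q}[V^{(n)}\wedge z-V^{(n+1)}\wedge z]=\mathbb E_{\mathbb Q}[e^{S_n};V^{(n)}\le z]=\mathbb P(S_n+\log V\le v).$$

Since $V^{(n)}\to0$ under $\mathbb Q$, summing yields $H(v)=\mathbb E\,G(v-\log V)$.

Now apply Blackwell's theorem and bounded convergence. For $h>0$, take

$$\psi(v)=h\,\mathbb E\Big(\Big\lfloor\frac{v-\log V}h\Big\rfloor-\Big\lfloor\frac{-\log V}h\Big\rfloor\Big).$$

The variable $V$ is an exponential plus an independent term, so it has a density that is positive on a half-line. Hence $\psi$ is continuous and strictly increasing. The identity $\psi(v+h)=\psi(v)+h$ makes the continuity uniform. ∎

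### A.2 Proof of Theorem 1

Let $\chi_n$ indicate that the treatment ends stage $n$. Condition on $\sigma_{n+1}$ and on the history before that timestep. By Bayes' rule and Lemma 3(c), the conditional mean of $\chi_n$ converges almost surely to $p\rho_k/(1-p+p\rho_k)$. By the strong law for bounded martingale differences, $n^{-1}\sum_{i<n}\chi_i$ has the same limit.

Since $N_k^{(2)}(T)=\sum_{i<N(T)}\chi_i$, the almost sure limits follow from (3). Lemma 2 gives uniform integrability, and hence convergence in $L^1$. Substituting into the definition of $D_T(p)$ completes the proof. ∎

### A.3 Proof of Theorem 2

We show that, up to $o(1)$, the priors and $p$ affect $\mathbb EN(T)$ only through the product $rT$. Define

$$\tilde V_i=\sum_{j=0}^i\xi_{m+j}e^{S_{m+j}-S_m},\qquad\Lambda(v)=\#\{i\ge0:\tilde V_i\le e^v\},\qquad v_T=\log(rTa_m).$$

The process $\Lambda$ is independent of $v_T$, and $\mathbb E\Lambda(v)=H(v)$. We always have $v_T\le u+C$. By Lemma 3(a), $v_T\to\infty$ in probability.

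**On $A_T$.** Lemma 3(b,c) and (4) give, uniformly over $0\le i<L$,

$$\sigma_{m+i+1}=o(T)+(1+o(1))\frac{\tilde V_i}{ra_m}.$$

For large $T$, the difference $N(T)-m$ counts the indices $i\ge0$ with $\sigma_{m+i+1}\le T$. By (4), both $\sigma_{m+L}/T$ and $\tilde V_{L-1}e^{-v_T}$ tend to infinity, so indices $i\ge L-1$ play no role. Thus, for each $\epsilon>0$ and all large $T$,

$$\Lambda(v_T-\epsilon)\le N(T)-m\le\Lambda(v_T+\epsilon)\quad\text{on }A_T.$$

**Off $A_T$.** For $i\ge2u/d$,

$$\mathbb P(\Lambda(u+C)>i)\le\mathbb P(S_i\le3di/4)+\mathbb P(\xi_i\le e^{u+C-3di/4})\le Ce^{-\beta i}.$$

Together with $u\,\mathbb P(A_T^c)\to0$, this gives $\mathbb E[\Lambda(u+C)\mathbf 1_{A_T^c}]\to0$. Using (5), we conclude that

$$\mathbb EH(v_T-\epsilon)-o(1)\le\mathbb E_pN(T)-m\le\mathbb EH(v_T+\epsilon)+o(1).\tag{7}$$

**Comparing $p$ with $0$.** Neither $m$ nor the law of $a_m$ depends on $p$. Changing the treatment probability from $0$ to $p$ adds $\ell_k$ to $\log r$. Let $v_T^0$ be the value of $v_T$ at $p=0$. Subtract the two versions of (7), apply Lemma 4 with bounded convergence, and let $\epsilon\downarrow0$ using uniform continuity. This gives

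$$d\,\big(\mathbb E_pN(T)-\mathbb E_0N(T)\big)=\mathbb E\big[\psi(v_T^0+\ell_k)-\psi(v_T^0)\big]+o(1).$$

If $h=0$ or $\ell_k\in h\mathbb Z$, the bracket equals $\ell_k$. Otherwise, $v\mapsto\psi(v+\ell_k)-\psi(v)$ is continuous and periodic, has the strict sign of $\ell_k$, and stays within $h$ of $\ell_k$. In particular, it is bounded away from zero. This proves the claims for arm $k$. Multiplying by $w_k$ and summing over $k$ gives the ramp-up curve. ∎

### A.4 Proofs of Theorems 3 and 4

**Theorem 3(a).** The contribution of arm $k$ to $\Phi'(p)$ has the sign of $\rho_k-1$. By Theorem 2, its contribution to $\mathrm{GTE}_T$ tends to zero if $\rho_k=1$. Otherwise, it eventually has that same sign and stays away from zero. Summing over the arms proves the claim. ∎

**Theorem 3(b).** Against a uniform control, the priors $\mathrm{Beta}(a,1)$ and $\mathrm{Beta}(1,a)$ with $a\ge1$ realize every value $\rho_k\in(0,\infty)$. Set $\rho_k=1$ for $k\ne i,j$. The contribution of arm $i$ to $\Phi'(p)$ is less than $w_i/p$ for every $\rho_i$. The contribution of arm $j$ tends to $-w_j/(1-p)$ as $\rho_j\to0$. We can therefore fix $\rho_j$ so that $\Phi'(p)<0$ for every $\rho_i$. By Theorem 2,

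$$\liminf_T\mathrm{GTE}_T\ge w_i(\log\rho_i-h_i)+w_j(\log\rho_j-h_j),$$

which exceeds $M$ when $\rho_i$ is large. ∎

**Theorem 4.** By Theorem 1, almost surely $\hat k=1$ eventually, and both algorithms pull every suboptimal arm infinitely often. So the empirical means converge, and the coefficient of the $k$th term tends to $w_k$. The ratio inside its logarithm tends to $\rho_k$. The estimator therefore converges to $\Phi(1)$, and so does $\mathrm{GTE}_T$ by Theorem 2. ∎

### A.5 Proof of Theorem 5

The claim about total regret follows from (3). Let $b_n$ be the probability that the sampler ends stage $n$. By (4) and (5),

$$\sum_{n<m}b_n-o(1)\le\mathbb E_pN_k^{(2)}(T)\le\sum_{n<m+L}b_n+o(1).\tag{8}$$

Each stage is a race between the sampler's clock and KL-UCB's deadline $\tau_n$. The race is governed by the deterministic quantity

$$\lambda_n=ra_n\tau_n=r\kappa d^{-c}n^{-1/2-c}.$$

Write $L_n=\lfloor n^{2/3}\rfloor$. The event $\{n_*\le n-L_n\}$ has probability tending to one. On this event, Lemma 3(a) gives $\sigma_{n-L_n}/\tau_n=o(1)$ and $a_n\sigma_{n-L_n}=o(1)$.

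**Case $c<-1/2$.** Here $\lambda_n\to\infty$. On the event above, KL-UCB can end stage $n$ only if $ra_n\sigma_{n+1}\ge(1-\delta_n)\lambda_n$. On the other hand, Lemma 3(b,c) gives

$$ra_n\sigma_{n+1}\le o(1)+(1+o(1))\sum_{i=0}^{L_n}\xi_{n-i}e^{-(S_n-S_{n-i})}.$$

Reversing the order of the steps shows that the sum is stochastically bounded by $\sum_{i\ge0}\xi_ie^{-S_i}$, which is finite almost surely. Hence $b_n\to1$, and (8) gives $\mathbb E_pN_k^{(2)}(T)\sim\log T/d$.

**Case $c>-1/2$.** Here $\lambda_n\to0$. Let $F_n=(1-\sigma_n/\tau_n)^+$, which is independent of $\xi_n$. Suppose $n\ge n_*$. By Lemma 3(d), stage $n$ lasts at most $(F_n+o(1))\tau_n$ timesteps, and KL-UCB cannot end it within its first $(F_n-o(1))\tau_n$ timesteps. By Lemma 3(c), the sampler therefore ends the stage

$$\text{if }\ \xi_n\le\lambda_n(F_n-o(1)),\qquad\text{and only if }\ \xi_n\le\lambda_n(F_n+o(1)).$$

The error terms are deterministic, so

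$$b_n=\lambda_n\big(\mathbb EF_n+o(1)\big)+O\big(\mathbb P(n_*>n)\big).\tag{9}$$

In particular, $b_n\to0$.

It remains to show that $\mathbb EF_n\to\eta$. On $\{n_*\le n-L_n\}$, iterate Lemma 3(d) from stage $n-L_n$ and apply Lemma 3(b). This gives

$$\frac{\sigma_n}{\tau_n}\le(1+o(1))\max_{1\le i\le L_n}e^{-(S_n-S_{n-i})}+o(1).$$

Conversely, fix an integer $I\ge1$. Since $b_n\to0$, with probability tending to one KL-UCB ends all of the stages $n-I,\dots,n-1$. Lemma 3(b,d) then gives

$$\frac{\sigma_n}{\tau_n}\ge(1-o(1))\max_{1\le i\le I}e^{-(S_n-S_{n-i})}.$$

The sequence $(S_n-S_{n-i})_{i\le n}$ has the law of $(S_i)_{i\le n}$. The function $x\mapsto(1-x)^+$ is bounded, continuous and nonincreasing on $[0,\infty)$. Letting $n\to\infty$ and then $I\to\infty$ yields $\mathbb EF_n\to\eta$. This limit is positive, because a walk with positive drift has $\inf_{n\ge1}S_n>0$ with positive probability.

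The last term of (9) is summable, since $\mathbb En_*<\infty$. If $c>1/2$, then $\sum_n\lambda_n<\infty$, and (8) shows that $\mathbb E_pN_k^{(2)}(T)$ is bounded. If $-1/2<c\le1/2$, then (8) and (9) give

$$\mathbb E_pN_k^{(2)}(T)\sim r\kappa\eta\,d^{-c}\sum_{1\le n\le(\log T)/d}n^{-1/2-c}\sim\frac{p\,r_k(g)\kappa\eta}{\sqrt d}\times\begin{cases}\dfrac{(\log T)^{1/2-c}}{1/2-c},&c<1/2,\\[3mm]\log\log T,&c=1/2.\end{cases}$$

Multiplying by $\Delta_k$ and summing over $k$ completes the proof. ∎
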